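# Distortion Bounds and Order-Optimal Two-Way Protocols for One-Shot Sensing over a Non-Coherent Sum Channel: Rounds Take the Place of Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** One random sample is observed in independent noise by $L$ sensors, which share a Gaussian sum channel of unlimited bandwidth. The phases are unknown and independent across sensors and dimensions, and perfect feedback is available between rounds. We determine the least total mean energy that achieves mean-squared error $D\le 1/2$ in $r$ rounds, up to constant factors independent of $L$, $r$ and $D$. It is of order $r(D^{-1/(2r)}-1)$ for uniform sources, and of order $r(D^{-1/r}-1)+1/(D\ln(LD))$ for Gaussian sources. The result assumes a fixed correlation $0<\rho<1$, a distortion at least a constant multiple of that of a centralized estimator, and moment conditions on the fading that cover the phase-only, Ricean and Rayleigh channels. In particular, any fixed number of rounds gives only polynomial decay of the distortion with energy, however large the bandwidth and the network.

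**Index Terms.** Joint source-channel coding, non-coherent detection, feedback, sensor networks, energy-distortion tradeoff.

## I. Introduction

We study energy-limited sensors that observe the same physical quantity and report it over a shared wireless channel. Samples are rare, so each is sent on its own. Bandwidth is plentiful, and a report is too short to justify channel estimation. This is the one-shot, non-coherent setting of Ünsal and Knopp [1].

Take first one sensor that sees a unit-variance sample $U$ exactly. With energy $\mathcal E$, measured in units of the noise level, and $N$ complex dimensions, the distortion satisfies [1, Sec. II-C]

$$
D\ge C_d\,(1+\mathcal E/N)^{-2N}. \tag{1}
$$

Here $C_d=1$ for a Gaussian sample and $C_d=6/(\pi e)$ for a uniform one. As $N\to\infty$, this becomes Goblick's exponential bound [3]. On the phase-only channel, quantization and orthogonal signalling already give exponential decay. Ünsal and Knopp improve the exponent by a two-round protocol based on [4], and find that a third round of that protocol does not improve it further. For finer single-sensor results with coherent reception, see [5].

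For two sensors, [1] shows that the energies accumulate when the observations are nearly identical. The sequel [2] extends the bounds and the protocol to networks, and reports a non-coherent combining loss. A network is most needed, however, when the target distortion lies far below the error of any one sensor. We ask how much energy, and how many rounds, that regime requires.

Several neighbouring problems are understood. If the sensors send separate digital messages of total rate $R$, the distortion decays as $1/R$ for Gaussian observations [6], [7], and as $1/R^2$ for non-regular observations such as uniform ones [8]. On a coherent sum channel, analog signals add in amplitude and can do much better [9], [10]. For zero-mean fading, type-based access [11], [12] and computation by energy modulation [13] have been analyzed as particular schemes. To our knowledge, no earlier converse for this channel accounts for the number of rounds while allowing arbitrary encoders and unlimited bandwidth.

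### A. Outline and Contributions

Section II gives the model and the main theorem. Section III shows that a bound of the form (1) holds with the number of *rounds* in place of the number of dimensions. Up to a constant factor in energy, a round is worth at most one complex dimension for uniform sources and one real dimension for Gaussian sources. For Gaussian sources, we also show that the gain from the size of the network is at most logarithmic. Section IV gives matching protocols, and Section V compares the bounds. The longer derivations are in the Appendix.

## II. Model Descriptions

### A. Channel model

The receiver observes

$$
Y_i=\sum_{m=1}^L H_{m,i}X_{m,i}+Z_i,\qquad i=1,\dots,N,
$$

where the $Z_i$ are i.i.d. $\mathcal{CN}(0,1)$. The gains $H_{m,i}$ are i.i.d., circularly symmetric and unknown to all terminals, with $\mathbb E|H|^2=1$. Gains, noise and sources are independent. For the protocols only, we also assume

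$$
\mathbb E|H|^4<\infty,\qquad \mathbb E|H|^{-1}<\infty. \tag{2}
$$

These conditions hold for $H=e^{\mathrm j\Phi}$ with $\Phi$ uniform, and for the Ricean family of [1], including Rayleigh fading.

An *$r$-round protocol* chooses any finite $N$ and divides the dimensions into $r$ consecutive blocks. The input $X_{m,i}$ may be any function of the observation of sensor $m$, the outputs of all earlier rounds, and an independent shared random seed. The receiver forms $\hat U$ from the outputs and the seed. The energy and distortion are

$$
\mathcal E=\mathbb E\sum_{m,i}|X_{m,i}|^2,\qquad D=\mathbb E(U-\hat U)^2.
$$

### B. Source models

We use source model II of [1]. Sensor $m$ observes

$$
U_m=\rho U+\sqrt{1-\rho^2}\,W_m,\qquad 0<\rho<1.
$$

The variables $U,W_1,\dots,W_L$ are i.i.d. with density $\varphi$, which is either uniform on $(-\sqrt3,\sqrt3)$ or standard normal. We set

$$
\beta=1\ \text{ (uniform)},\qquad \beta=2\ \text{ (Gaussian)}.
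$$

Let $\gamma=\rho^2/(1-\rho^2)$ and $\Theta=\sqrt\gamma\,U$. After rescaling, sensor $m$ observes $V_m=\Theta+W_m$.

### C. Main result and discussion

Let $\mathcal E^*(D,L,r)$ be the infimum of the energy over $r$-round protocols with distortion at most $D$.

**Theorem 1.** *Fix $0<\rho<1$ and a fading law satisfying (2). There is a constant $C_0$ such that the following hold for all $r\ge1$, $L\ge 1$ and $0<D\le1/2$.*

*(a) For uniform sources with $L^2D\ge C_0$,*

$$
\mathcal E^*(D,L,r)\asymp r\big(D^{-1/(2r)}-1\big).
$$

*(b) For Gaussian sources with $LD\ge C_0$,*

$$
\mathcal E^*(D,L,r)\asymp r\big(D^{-1/r}-1\big)+\frac1{D\ln(LD)}.
$$

*Here $\asymp$ means that the ratio lies between two positive constants. These constants and $C_0$ depend only on $\rho$ and the fading law.*

The conditions on $L$ are necessary up to constants. An estimator with all the Gaussian observations has distortion $1/(1+\gamma L)$. Given all the uniform observations, $\Theta$ is uniform on an interval. Put $c=\min\{1,\sqrt\gamma\}$. This interval contains $[\Theta,\Theta+c/L]$ if $\Theta\le0$ and every $W_m>-\sqrt3+c/L$, an event whose probability is bounded away from zero. So the distortion is at least of order $L^{-2}$.

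## III. Distortion Bounds in a Sum Channel

In this section and Appendices I–III, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 2.** *In the model of Section II, without assuming (2), every $r$-round protocol satisfies*

$$
D\ge C_d\,e^{-2\mathcal E}, \tag{3}
$$

$$
D\ge(1-\rho^2)\,\big[C(1+\mathcal E/r)\big]^{-2r/\beta}. \tag{4}
$$

*For Gaussian sources, it also satisfies*

$$
D\ge\frac1{1+C\gamma\,\mathcal E\ln(e+L/\mathcal E)}. \tag{5}
$$

Bound (3) is the standard one, as in [1], [3]. Comparing each output with pure noise gives $I(U;Y_1,\dots,Y_N\mid\text{seed})\le\sum_i\mathbb E|\sum_mH_{m,i}X_{m,i}|^2=\mathcal E$, and the Shannon lower bound applies.

For (4) and (5), give the receiver all the amplitudes $|H_{m,i}|$, and condition on them and on the seed. What remains is a deterministic protocol on the phase-only channel, with received energies $a_{m,i}=|H_{m,i}X_{m,i}|^2$. Their total has mean $\mathcal E$, because $X_{m,i}$ is independent of $H_{m,i}$. Both bounds are convex in $\mathcal E$, so it suffices to prove them for such protocols. Let $\mathcal E_k$ be the mean energy of round $k$.

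### A. Muting a sensor

Consider one dimension with energies $a_1,\dots,a_L$. Let $p$ be the density of $Z+\sum_l\sqrt{a_l}\,e^{\mathrm j\Phi_l}$. Let $p^m$ be this density with sensor $m$ muted, and $p^{mn}$ the density with both $m$ and $n$ muted. Define

$$
\zeta_m=e^{-a_m}\frac{p^m}{p},\qquad \zeta_{mn}=e^{-a_m-a_n}\frac{p^{mn}}{p},\qquad b_m=1-e^{-a_m}.
$$

**Lemma 1.** *The functions $\zeta_m$ and $\zeta_{mn}$ take values in $[0,1]$. When evaluated at an output with density $p$, they satisfy $\mathbb E\zeta_m=1-b_m$ and*

$$
\sum_{n\ne m}\mathbb E|\zeta_m\zeta_n-\zeta_{mn}|\le Cb_m. \tag{6}
$$

The proof is in Appendix I. One can read $\zeta_m$ as the probability that sensor $m$ goes unheard. Inequality (6) bounds its interaction with all other sensors, however many collide with it.

Let $Y^k$ denote the outputs of the first $k$ rounds, with density $p(y|v)$ given $V=v$. Let $p^m(y|v)$ be the density when sensor $m$ is muted throughout and the others follow their usual rules. It does not depend on $v_m$. Averaging over $V$ given $\Theta=\theta$ yields $p_\theta(y)$ and $p^m_\theta(y)$. We write $\mathbb E_\theta$ for expectation given $\Theta=\theta$.

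For a possible observation $v$ of sensor $m$, put

$$
w_m^k(v)=\exp\Big(-\sum_{i\text{ in rounds }1,\dots,k}a_{m,i}\Big).
$$

This function is determined by $Y^{k-1}$. Let $\zeta_{m,i}$ be the ratio of Lemma 1 in dimension $i$. Its product over the first $k$ rounds is

$$
\omega_m^k=w_m^k(V_m)\,\frac{p^m(Y^k|V)}{p(Y^k|V)}\in[0,1]. \tag{7}
$$

Define the following functions of $(\theta,Y^k)$:

$$
\bar w_m^k=\int w_m^k(v)\varphi(v-\theta)\,dv,\qquad
\lambda_m^k=\frac{p_\theta^m(Y^k)}{p_\theta(Y^k)},\qquad
\bar\omega_m^k=\mathbb E_\theta[\omega_m^k|Y^k]=\lambda_m^k\bar w_m^k\le1.
$$

For a given round $k$, let $\nu_m=w_m^{k-1}-w_m^k\in[0,1]$. Lemma 1 gives $\mathbb E[\omega_m^k|V,Y^{k-1}]=\omega_m^{k-1}w_m^k(V_m)/w_m^{k-1}(V_m)$. Hence, for $F\ge0$,

$$
\mathbb E_\theta\big[F(V_m)(\omega_m^{k-1}-\omega_m^k)\,\big|\,Y^{k-1}\big]
=\lambda_m^{k-1}\int F(v)\nu_m(v)\varphi(v-\theta)\,dv. \tag{8}
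$$

Set

$$
q_m(\theta)=\int\nu_m(v)\varphi(v-\theta)\,dv,\qquad \eta_k(\theta)=\sum_m\lambda_m^{k-1}q_m(\theta).
$$

Taking $F=1$ in (8) and using $1-e^{-a}\le a$ gives

$$
\mathbb E\,\eta_k(\Theta)=\sum_m\mathbb E(\omega_m^{k-1}-\omega_m^k)\le\mathcal E_k. \tag{9}
$$

The sensitivity of the round to $\theta$ is measured by

$$
\tilde q_m(\theta)=
\begin{cases}
\nu_m(\theta+\sqrt3)+\nu_m(\theta-\sqrt3)&\text{uniform},\\[2pt]
\int\big(1+(v-\theta)^2\big)\nu_m(v)\varphi(v-\theta)\,dv&\text{Gaussian}.
\end{cases}
$$

In both cases $\tilde q_m\le2$. Let $f_k$ be the posterior density of $\Theta$ given $Y^k$. It is positive and continuous in the interior of the support of $\Theta$.

**Proposition 1.** *There are functions $K_k(\theta,Y^k)\ge0$, locally bounded in $\theta$, with the following properties in the interior of the support.*

1. *For uniform sources, $K_0=0$, $f_k$ is Lipschitz, and $|(\ln f_k)'|\le K_k$ almost everywhere. For Gaussian sources, $K_0=1/\gamma$ and $-(\ln f_k)''\le K_k$.*
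2. *$K_k\ge\sum_m(1-\bar\omega_m^k)$.*
3. *$\mathbb E_\theta[K_k|Y^{k-1}]\le K_{k-1}+4\eta_k+C\sum_m\tilde q_m$.*

The functions are constructed in Appendices II and III.

### B. The bound in terms of rounds

We track the scale on which the posterior is nearly constant, using a Whitney-type decomposition [14]. For an interval $Q$, let $aQ$ be the concentric interval of length $a|Q|$. Given $Y^k$, call a dyadic interval $Q$ *$k$-flat* if $|Q|\le1/2$, the closure of $9Q$ lies in the interior of the support, and

$$
\sup_{9Q}f_k\le e\,\inf_{9Q}f_k,\qquad \int_{9Q}K_k\,d\theta\le|Q|^{1-\beta}. \tag{10}
$$

If $Q$ is flat, so is every smaller dyadic $Q'$ with $9Q'\subset9Q$. Every interior point belongs to a flat interval. Thus the maximal $k$-flat intervals partition the interior of the support. Let $\delta_k$ be the length of the one containing $\Theta$.

The intervals $7Q$, with $Q$ maximal, have bounded overlap. Indeed, suppose that $7Q$ meets $7Q'$ and $|Q'|\le|Q|/16$. The ninefold enlargement of the parent of $Q'$ then lies in $9Q$, so $Q'$ is not maximal.

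**Lemma 2.** *For every round $k$,*

$$
\mathbb E\ln\frac1{\delta_k}\le\mathbb E\ln\frac1{\delta_{k-1}}+\frac1\beta\ln(1+\mathcal E_k)+C.
$$

*Proof.* Fix $Y^{k-1}$ and a maximal $(k-1)$-flat interval $Q$ of length $\delta$. Put $\bar\eta(Q)=\delta^{-1}\int_{7Q}\eta_k\,d\theta$.

*Step 1: sensitivity costs energy at nearby parameter values.* Let $Q_-$ and $Q_+$ be the left and right components of $7Q\setminus5Q$. Each has length $\delta$. For $\theta\in3Q$ and $u_\pm\in Q_\pm$, we have $\delta\le\pm(u_\pm-\theta)\le5\delta$. We claim that

$$
\int_{3Q}\tilde q_m\,d\theta\le C\delta^{1-\beta}\big(q_m(u_+)+q_m(u_-)\big). \tag{11}
$$

For uniform sources, this holds because $3Q\pm\sqrt3\subset(u_\pm-\sqrt3,u_\pm+\sqrt3)$. For Gaussian sources, write $s=v-\theta$ and use

$$
\varphi(v-u_+)+\varphi(v-u_-)\ge c\,e^{\delta|s|}\varphi(s)\ge c\,\delta^2(1+s^2)\varphi(s).
$$

Let $B_m=\{u\in7Q:\bar\omega_m^{k-1}(u)<1/2\}$. On $7Q\setminus B_m$ we have $\lambda_m^{k-1}\ge1/2$. If $|B_m|\le\delta/2$, averaging (11) over $u_\pm\in Q_\pm\setminus B_m$ gives

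$$
\int_{3Q}\tilde q_m\,d\theta\le C\delta^{-\beta}\int_{7Q}\lambda_m^{k-1}q_m\,d\theta.
$$

By property 2 and (10), at most $4\delta^{-\beta}$ sensors have $|B_m|>\delta/2$. Each of those has $\int_{3Q}\tilde q_m\le6\delta$. Summing over all sensors, and using property 3 and (10), we obtain

$$
\int_{3Q}\mathbb E_\theta[K_k|Y^{k-1}]\,d\theta\le C\delta^{1-\beta}\big(1+\bar\eta(Q)\big). \tag{12}
$$

*Step 2: intervals that are not flat have little posterior mass.* Now fix $Y^k$ and write $\sigma=(\ln f_k)'$. Let $Q'\subset Q$ be a dyadic interval of length $h\le\delta/8$ that is not $k$-flat. Then $9Q'\subset2Q$, so one of the conditions in (10) fails for $Q'$.

If the first fails, Hölder's inequality gives

$$
c\sup_{9Q'}f_k^{1/\beta}\le\int_{9Q'}\big|(f_k^{1/\beta})'\big|
\le(9h)^{1-1/\beta}\Big(\int_{9Q'}|\sigma|^\beta f_k\Big)^{1/\beta}.
$$

If the first holds and the second fails, then $\int_{9Q'}K_kf_k\ge e^{-1}h^{-\beta}\int_{Q'}f_k$. In either case,

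$$
\int_{Q'}f_k\le Ch^\beta\int_{9Q'}(|\sigma|^\beta+K_k)f_k.
$$

Summing over these $Q'$ yields

$$
\Pr(\Theta\in Q,\ \delta_k<h\mid Y^k)
\le Ch^\beta\int_{2Q}(|\sigma|^\beta+K_k)f_k
\le Ch^\beta\int_{3Q}(\delta^{-\beta}+K_k)f_k. \tag{13}
$$

For uniform sources, the last inequality follows directly from property 1. For Gaussian sources, take a cutoff $0\le\psi\le1$ that equals one on $2Q$, vanishes outside $3Q$, and has $|\psi'|\le2/\delta$. Integration by parts and property 1 give

$$
\int\psi^2\sigma^2f_k=-\int(2\psi\psi'\sigma+\psi^2\sigma')f_k
\le\frac12\int\psi^2\sigma^2f_k+2\int\psi'^2f_k+\int\psi^2K_kf_k,
$$

which proves it.

*Step 3: averaging.* Average (13) over the outputs of round $k$. Since $f_{k-1}$ varies by at most a factor $e$ on $9Q$, (12) gives

$$
\Pr(\delta_k<h\mid\Theta\in Q,\ Y^{k-1})\le C(h/\delta)^\beta\big(1+\bar\eta(Q)\big).
$$

Summing this tail bound, truncated at one, over dyadic $h$ shows that

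$$
\mathbb E\big[\ln^+(\delta/\delta_k)\mid\Theta\in Q,\ Y^{k-1}\big]\le\beta^{-1}\ln\big(1+\bar\eta(Q)\big)+C.
$$

Flatness and bounded overlap imply

$$
\sum_Q\bar\eta(Q)\int_Qf_{k-1}\le e\sum_Q\int_{7Q}\eta_kf_{k-1}\le C\,\mathbb E[\eta_k(\Theta)|Y^{k-1}].
$$

Jensen's inequality and (9) complete the proof. ∎

*Proof of (4).* Applying (10) to the prior gives $\delta_0\ge c\min\{1,\sqrt\gamma(\sqrt3-|U|)\}$ for uniform sources, and $\delta_0\ge c\min\{1,\sqrt\gamma/(1+|U|)\}$ for Gaussian sources. In both cases, $\mathbb E\ln(1/\delta_0)\le\frac12\ln^+(1/\gamma)+C$.

Given $Y^r$ and the maximal flat interval containing $\Theta$, the density of $\Theta$ is at most $e/\delta_r$. Its variance is therefore at least $c\delta_r^2$. By Jensen's inequality and Lemma 2,

$$
\gamma D\ge c\,\mathbb E\delta_r^2\ge\min\{1,\gamma\}\,C^{-r}\prod_{k=1}^r(1+\mathcal E_k)^{-2/\beta}.
$$

Finally, $\prod_k(1+\mathcal E_k)\le(1+\mathcal E/r)^r$ and $\min\{1,1/\gamma\}\ge1-\rho^2$. ∎

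### C. The bound in terms of network size

*Proof of (5).* For Gaussian sources, let

$$
g_m^k=\int\big(1+(v-\theta)^2\big)\big(1-w_m^k(v)\big)\varphi(v-\theta)\,dv.
$$

Its increment in round $k$ is $\tilde q_m$. Property 3 and (9) therefore give

$$
\mathbb EK_r\le1/\gamma+4\mathcal E+C\sum_m\mathbb Eg_m^r. \tag{14}
$$

Drop the superscript $r$ and put $z_m=\mathbb E(1-\bar w_m)$. Since $1\le\lambda_m+(1-\bar\omega_m)$ and $\mathbb E\lambda_m=1$,

$$
z_m\le\mathbb E[\lambda_m(1-\bar w_m)]+\mathbb E(1-\bar\omega_m)=2\,\mathbb E(1-\omega_m).
$$

Thus $\sum_mz_m\le2\mathcal E$ by (9).

Let $W'$ be an independent standard normal variable, and let $\xi=1-w_m(\Theta+W')\in[0,1]$. Then $\mathbb E\xi=z_m$ and $\mathbb Eg_m=\mathbb E[(1+W'^2)\xi]$. If $z_m>0$, Jensen's inequality under the weight $\xi/z_m$ gives

$$
\exp\Big(\frac{\mathbb E[W'^2\xi]}{4z_m}\Big)\le\frac{\mathbb Ee^{W'^2/4}}{z_m}=\frac{\sqrt2}{z_m}.
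$$

Hence $\mathbb Eg_m\le Cz_m\ln(e+1/z_m)$. The function $z\ln(e+1/z)$ is concave and increasing, so (14) yields

$$
\mathbb EK_r\le1/\gamma+C\mathcal E\ln(e+L/\mathcal E).
$$

The posterior $f_r$ is a Gaussian density times a bounded function with bounded first two derivatives. Thus $\int f_r''=0$, and its Fisher information equals $-\int(\ln f_r)''f_r\le\mathbb E[K_r|Y^r]$. The Cramér–Rao and Jensen inequalities give $\gamma D\ge1/\mathbb EK_r$. ∎

## IV. Two-Way Protocols with Non-Coherent Detection

From here on, except in Appendices I–III, constants may depend on $\rho$ and the fading law.

The receiver starts with $\hat\theta=0$ and feeds back its estimate after each round. The next round describes the remaining error, as in the schemes of Elias [15] and Schalkwijk and Kailath [16]. Here no single sensor knows that error, so the description is formed by superposition. Each round uses *fresh* sensors, which have taken no part in earlier rounds. The final output is $\hat U=\hat\theta/\sqrt\gamma$.

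For $D\le1/2$, define

$$
R_r=r\big(D^{-\beta/(2r)}-1\big),\qquad r'=\min\{r,\lceil\ln(1/D)\rceil\},\qquad\Gamma=D^{-\beta/(2r')}.
$$

We use $r'$ rounds. These quantities satisfy

$$
\Gamma\ge e^{1/4},\qquad r'\Gamma\le CR_r,\qquad\tfrac12\ln(1/D)\le R_r\le1/D. \tag{15}
$$

The first inequality follows from $r'\le2\ln(1/D)$, and the last pair from the monotonicity of $R_r$ in $r$. For the middle one, use $\Gamma-1\ge c\Gamma$ if $r'=r$, and $\Gamma\le e$ otherwise.

Both protocols need the following fact, proved in Appendix IV. For independent circularly symmetric variables $s_l$,

$$
\mathbb E\Big|\sum_ls_l\Big|^{-1/4}\le C\,\mathbb E\Big(\sum_l|s_l|^2\Big)^{-1/8}. \tag{16}
$$

### A. Uniform Sources

A sensor transmits only if its observation contradicts the current estimate. It then sends the quantized excess by orthogonal signalling. This combines the signalling of [1] with type-based access [11] and censoring [17].

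**Lemma 3.** *Let $\hat\theta$ lie in the closed support of $\Theta$, and let $M\ge1$ be an integer. One round with at most $CM$ fresh sensors and mean energy at most $CM\,\mathbb E|\Theta-\hat\theta|$ produces an estimate in that support with mean-squared error at most $C/M^2$.*

*Proof.* Fix $\epsilon>0$ with $2(2\epsilon)^{1/3}\le1/e$, and an integer $\mu\ge\ln(1/\epsilon)$. Use $\mu M$ sensors. Let $\Delta=2\sqrt3/M$ and $x=\Theta-\hat\theta$, so that $|x|/\Delta\le\sqrt\gamma M$.

For $b\ge1$, bin $b$ is the interval $\hat\theta+\sqrt3+((b-1)\Delta,b\Delta]$. Bin $-b$ is its reflection about $\hat\theta$. Each bin with $|b|\le\sqrt\gamma M+1$ has its own dimension. A sensor whose observation lies in a bin sends a pulse of constant energy $\alpha$ there. Given $x$, a sensor transmits with probability at most $|x|/(2\sqrt3)$. This proves the energy bound.

The receiver marks a bin if its output has $|Y|^2>\ln(1/\epsilon)$. A bin with no sensor is marked with probability $\epsilon$. For a bin with at least one sensor, (16) and (2) give $\mathbb E|Y|^{-1/4}\le C\alpha^{-1/8}$. Choose $\alpha$ so that such a bin is missed with probability at most $\epsilon$.

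Condition on $\Theta$ and the past. Call a bin *full* if it lies within $[\Theta-\sqrt3,\Theta+\sqrt3]$, and *empty* if it meets this interval in measure zero. An *error* is an unmarked full bin or a marked empty bin. Any $t$ specified full bins all contain no sensor with probability $(1-t/M)^{\mu M}\le\epsilon^t$. Given the observations, the marks are independent. Hence any $t$ specified bins are all in error with probability at most $(2\epsilon)^t$.

For integers $|i|\le\sqrt\gamma M$, define the patterns

$$
\mathcal P_i=\{b:\max(0,i-M)<b\le i\}\quad(i\ge0),\qquad\mathcal P_{-i}=-\mathcal P_i.
$$

Let $i_0$ be $x/\Delta$ rounded towards zero. With at most two exceptions, the bins in $\mathcal P_{i_0}$ are full and all others are empty. Also,

$$
d_i:=|\mathcal P_i\triangle\mathcal P_{i_0}|\ge\min\{|i-i_0|,M\}\ge c|i-i_0|.
$$

The receiver chooses the pattern $\mathcal P_{\hat\imath}$ nearest in Hamming distance to the marked set. If $\hat\imath=i$ and $d_i\ge12$, there are at least $d_i/2-2\ge d_i/3$ errors among these $d_i$ bins. This has probability at most $2^{d_i}(2\epsilon)^{d_i/3}\le e^{-d_i}$. Therefore $\mathbb E(\hat\imath-i_0)^2\le C$. The new estimate is the projection of $\hat\theta+\hat\imath\Delta$ onto the support. ∎

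Apply Lemma 3 with $M_k=\lceil A\Gamma^k\rceil$ in round $k\le r'$. For a large enough constant $A\ge1$, the final distortion is at most $D$. Each round costs at most $C\Gamma$. By (15), the total energy is at most $CR_r$, and the number of sensors is at most $C\sum_kM_k\le CD^{-1/2}$. This proves the upper bound in Theorem 1(a).

### B. Gaussian Sources

No Gaussian observation can rule out an estimate. We therefore let the transmitted energy depend exponentially on the observation, so that sensors far in the tails dominate the signal. The use of extreme observations has a precedent in distributed detection [18].

Say that an estimate has *precision* $t$ if $\mathbb Ee^{t|\Theta-\hat\theta|}\le3$. Its mean-squared error is then at most $3/t^2$. The initial estimate has precision $\gamma^{-1/2}$, since $\mathbb Ee^{|U|}<3$.

**Lemma 4.** *There is a constant $\kappa\in(0,1]$ with the following property. Suppose that $\hat\theta$ has precision $t>0$, and let $\ell,n\ge1$ be integers with $t^2\le\ln\ell$. One round with $2n\ell$ fresh sensors and mean energy at most $4n$ produces an estimate with precision $\kappa t\sqrt n$.*

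*Proof.* Form $2n$ groups of $\ell$ sensors and give each group its own dimension. Assign the sign $+$ to half the groups and $-$ to the others. Sensor $m$ sends

$$
X_m=\ell^{-1/2}\exp\big(\pm t(V_m-\hat\theta)/2-t^2/4\big).
$$

Condition on $\Theta$ and the past, and put $x=t(\Theta-\hat\theta)$. The group outputs are independent, with the law of

$$
e^{\pm x/2}S+Z,\qquad S=\ell^{-1/2}\sum_{m=1}^{\ell}H_me^{tW_m/2-t^2/4}. \tag{17}
$$

The mean energy is $n\,\mathbb E(e^x+e^{-x})\le4n$. Let $G(x)=\ln|e^{x/2}S+Z|^2$. Appendix IV shows that, uniformly in $x$, $\ell$ and $t$,

$$
\Pr(|S|>|Z|)\ge c,\qquad\mathbb E\,e^{|G(x)-x^+|/8}\le C. \tag{18}
$$

Averaging over the phase of $Z$ gives $\mathbb EG(x)=\mathbb E\ln\max\{e^x|S|^2,|Z|^2\}$. Its derivative is $\Pr(e^x|S|^2>|Z|^2)$. Thus $F(x)=\mathbb EG(x)-\mathbb EG(-x)$ satisfies $F'\ge c$ everywhere.

Let $T$ be the average of $\ln|Y|^2$ over the $+$ groups minus its average over the $-$ groups. Its mean is $F(x)$. By (18), the centred summands are uniformly sub-exponential. Hence, for all $u$ below a constant,

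$$
\mathbb E\,e^{u\sqrt n|T-F(x)|}\le2e^{Cu^2}.
$$

Choose $u>0$ so that the right side is at most 3. Since $|F^{-1}(T)-x|\le|T-F(x)|/c$, the estimate $\hat\theta+F^{-1}(T)/t$ has the required precision. ∎

Take $\ell=\lceil\sqrt{LD}\,\rceil$, where $LD\ge e^2$. Apply Lemma 4 with

$$
t_k^2=\min\Big\{\frac{\Gamma^{k-1}}\gamma,\ \ln\ell\Big\},\qquad
n_k=\Big\lceil\frac\Gamma{\kappa^2}\Big\rceil\quad(k<r'),\qquad
n_{r'}=\Big\lceil\frac3{\kappa^2\gamma Dt_{r'}^2}\Big\rceil.
$$

By induction, the estimate entering round $k$ has precision $t_k$. The last round brings the distortion to at most $D$. By (15),

$$
\sum_kn_k\le C\Big(R_r+\frac1{D\ln(LD)}\Big)\le\frac CD.
$$

The energy is at most $4\sum_kn_k$. The number of sensors is $2\ell\sum_kn_k\le CL/\sqrt{LD}$, which is at most $L$ when $C_0$ is large. This proves the upper bound in Theorem 1(b).

## V. Comparison of the Bounds

*Proof of the lower bounds in Theorem 1.* Bound (4) gives $1+\mathcal E/r\ge c_1D^{-\beta/(2r)}$, with $c_1$ depending only on $\rho$. If $D^{-\beta/(2r)}\ge2/c_1$, then $\mathcal E\ge c_1R_r/2$. Otherwise, $R_r\le(2/c_1)\ln(1/D)$. In that case (3) gives $\mathcal E\ge cR_r$, because $D\le1/2<C_d$.

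For Gaussian sources, (5) also requires $\mathcal E\ln(e+L/\mathcal E)\ge c/D$. The left side increases with $\mathcal E$. When $LD\ge e^2$, the inequality fails at $\mathcal E=c_2/(D\ln(LD))$ for a small enough constant $c_2$. This completes the proof. ∎

**Corollary 1.** *Fix $\rho$, a fading law satisfying (2), and $r$. For $\mathcal E\ge1$ and $L\ge1$, the least distortion in $r$ rounds with energy at most $\mathcal E$ satisfies*

$$
D\asymp
\begin{cases}
\dfrac1{\mathcal E^{2r}}+\dfrac1{L^2}&\text{uniform},\\[10pt]
\dfrac1{\mathcal E^{r}}+\dfrac1{\mathcal E\ln(e+L/\mathcal E)}+\dfrac1L&\text{Gaussian},
\end{cases}
$$

*where the constants may also depend on $r$.*

*Proof.* The lower bounds follow from Theorem 2 and the centralized bounds of Section II-C. For the upper bounds, let $D$ be a large constant times the displayed expression. If $D>1/2$, silence has the claimed order. Otherwise apply Theorem 1, noting that $\ln(LD)\ge c\ln(e+L/\mathcal E)$ in the Gaussian case. ∎

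Under the assumptions of Theorem 1, we can now say how many rounds are useful.

- **Uniform sources.** Each added round improves the power law by $\mathcal E^{-2}$, until the centralized limit is reached. For fixed $r$, this needs only polynomially many sensors. Energy $O(\ln(1/D))$ is achievable exactly when $r=\Omega(\ln(1/D))$.
- **Gaussian sources without feedback.** The energy is of order $1/D$, as for separate digital messages [6], [7]. Enlarging the network does not change this order.
- **Gaussian sources with feedback.** As $D\to0$, two rounds are order-optimal exactly when $\ln(LD)=O(D^{-1/2})$. They then save a factor of order $\ln(LD)$ over one round. Further rounds change the order only in exponentially large networks.

## VI. Conclusion

For both source distributions of [1] at fixed correlation, we characterized the tradeoff among energy, distortion, network size and rounds, up to constant factors. When the sensors are noisy and the phases unknown, additional bandwidth cannot replace interaction.

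The best constants remain open, as does the sharp dependence on $\rho$ as $\rho\to1$. The lower bounds require phases that are independent across dimensions. The protocols do not, since each sensor transmits in at most one dimension. The corresponding lower bounds for persistent phases are not addressed here.

## VII. Appendix

### A. Appendix I – Proof of Lemma 1

Identify $\mathbb C$ with $\mathbb R^2$. In this appendix, $\Delta$ is the Laplacian and $\mathcal A_u$ averages a function over circles of radius $u$.

*Domination.* Let $q$ be the density of $Z+S$, where $S$ is independent of $Z$. Then

$$
e^{u^2}\mathcal A_uq(y)=\pi^{-1}\,\mathbb E\big[e^{-|y-S|^2}I_0(2u|y-S|)\big],
$$

where $I_0$ is the modified Bessel function. This increases with $u$, so

$$
\mathcal A_uq\le e^a\mathcal A_{\sqrt a}\,q,\qquad0\le u\le\sqrt a. \tag{19}
$$

Using $u=0$ once and twice gives $\zeta_m\le1$ and $\zeta_{mn}\le1$. The identity $\mathbb E\zeta_m=e^{-a_m}$ is immediate.

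*Smoothing by other sensors.* We use a Stein-kernel argument, in the spirit of [19]. Let $Y'=Z'+\sum_ls_l$, where $Z'\sim\mathcal{CN}(0,1/3)$ and $s_l=\sqrt{a_l}e^{\mathrm j\Phi_l}$. The sum runs over any set of sensors with $a_l>0$. Let $s_l^\perp$ be $s_l$ rotated by a right angle, and put

$$
B'=\sum_lb_l,\qquad\tau_l=b_l/a_l\le1,\qquad\mathsf M=\sum_l\tau_l\,s_l^\perp(s_l^\perp)^{\mathsf T}.
$$

Then $\mathbb E\mathsf M=(B'/2)\mathrm{Id}$ and $\mathbb E\|\mathsf M-\mathbb E\mathsf M\|_F^2\le B'$. For a smooth, compactly supported $\psi$, integration by parts in the phases gives $\mathbb E[\mathsf M\nabla\psi(Y')]=\mathbb E[\psi(Y')\sum_l\tau_ls_l]$. Gaussian integration by parts in $Z'$ then gives

$$
\frac{B'}2\,\mathbb E\nabla\psi(Y')=\mathbb E[\Xi\,\psi(Y')],\qquad
\Xi=\sum_l\tau_ls_l-6(\mathsf M-\mathbb E\mathsf M)Z'.
$$

The score of $Y'$ is therefore $-(2/B')\mathbb E[\Xi|Y']$, and $\mathbb E|\Xi|^2\le7B'$. Its Fisher information is at most $28/B'$. It is also at most 12, the Fisher information of $Z'$.

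Let $B=\sum_{l=1}^Lb_l$. Split the sensors other than $m,n$ into two sets, each with $\sum b_l\ge(B-3)/2$, and split the noise into three equal parts. Then $p^{mn}=p_1*p_2*p_3$, where $p_3$ is the $\mathcal{CN}(0,1/3)$ density and $p_1,p_2$ have Fisher informations $J_1,J_2\le C/(1+B)$.

The ratio $\Delta(p_1*p_2)/(p_1*p_2)$ is the conditional mean, given the sum, of the inner product of the two scores. Its second moment is at most $J_1J_2$. By Cauchy–Schwarz, convolution with a probability measure cannot increase $\int(\Delta q)^2/q$. Hence

$$
\int\frac{(\Delta p^m)^2}{p^m}\le\frac C{1+B},\qquad
\|\Delta^2p^{mn}\|_1\le\|\Delta p_3\|_1\sqrt{J_1J_2}\le\frac C{1+B}. \tag{20}
$$

The first bound also holds for $p^n$.

*The pair bound.* Integrating the radial form of the Laplacian gives

$$
\mathcal A_{\sqrt a}\,q-q=\int_0^{\sqrt a}u\ln(\sqrt a/u)\,\mathcal A_u\Delta q\,du=\frac a4\,\mathcal B_a\Delta q,
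$$

where $\mathcal B_a$ is a probability mixture of the $\mathcal A_u$ with $u\le\sqrt a$. By (19), $\mathcal B_{a_m}p^m\le e^{a_m}p$. Cauchy–Schwarz and (20) now give

$$
\int\frac{(p-p^m)^2}{p}\le\frac{Ca_m^2e^{a_m}}{1+B},\qquad
\|p-p^m-p^n+p^{mn}\|_1\le\frac{Ca_ma_n}{1+B}.
$$

Use the identity

$$
\frac{p^mp^n}{p}-p^{mn}=\frac{(p-p^m)(p-p^n)}p-(p-p^m-p^n+p^{mn})
$$

and the inequality $ae^{-a/2}\le1-e^{-a}$. They yield

$$
\mathbb E|\zeta_m\zeta_n-\zeta_{mn}|=e^{-a_m-a_n}\Big\|\frac{p^mp^n}p-p^{mn}\Big\|_1\le\frac{Cb_mb_n}{1+B}.
$$

Summing over $n$ proves (6). ∎

### B. Appendix II – Proposition 1 for Uniform Sources

Let $p_\theta^{m,\pm}$ be the density of $Y^k$ when $\Theta=\theta$ and $V_m$ is fixed at $\theta\pm\sqrt3$. The function $p_\theta(y)$ averages the bounded function $p(y|v)$ over a translated cube. It is therefore Lipschitz in $\theta$, and almost everywhere

$$
\partial_\theta p_\theta=\frac1{2\sqrt3}\sum_m(p_\theta^{m,+}-p_\theta^{m,-}).
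$$

Put $z_{m,\pm}^k=\bar w_m^k\,w_m^k(\theta\pm\sqrt3)$. By (7), both $p_\theta$ and $p_\theta^{m,\pm}$ are at least $z_{m,\pm}^kp_\theta^m$. Define

$$
K_k=\frac1{p_\theta}\sum_{m,\pm}\big(p_\theta^{m,\pm}+p_\theta-2z_{m,\pm}^kp_\theta^m\big).
$$

This is locally bounded, and $K_0=0$. Each bracket is at least $|p_\theta^{m,\pm}-p_\theta|$, which gives property 1. Each is also at least $p_\theta-\bar w_m^kp_\theta^m$, which gives property 2.

Integrating out the outputs of round $k$ reduces each density to its counterpart for $Y^{k-1}$. The factors $z_{m,\pm}^k$ do not depend on those outputs. Thus

$$
\mathbb E_\theta[K_k|Y^{k-1}]-K_{k-1}=2\sum_{m,\pm}\lambda_m^{k-1}(z_{m,\pm}^{k-1}-z_{m,\pm}^k).
$$

The last difference is at most $\bar w_m^{k-1}\nu_m(\theta\pm\sqrt3)+q_m$. Since $\lambda_m^{k-1}\bar w_m^{k-1}\le1$, property 3 follows. ∎

### C. Appendix III – Proposition 1 for Gaussian Sources

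Fix $\theta$ and $Y^k=y$, and omit the superscript $k$. With $S=\sum_mW_m$, differentiation under the integral gives

$$
-(\ln f_k)''=\frac1\gamma+L-\operatorname{Var}_\theta(S|y). \tag{21}
$$

We bound this variance from below by correlating $S$ with the unheard parts of the observations. Put

$$
c_m=\frac1{\bar w_m}\int s\,w_m(\theta+s)\varphi(s)\,ds,\qquad
h_m=(W_m-c_m)\mathbf 1\{\bar w_m\ge\tfrac12\},\qquad T=\sum_mh_m\omega_m.
$$

The variance of $w_m$ under the law of $V_m$ is at most $\bar w_m(1-\bar w_m)$. Cauchy–Schwarz gives $\bar w_mc_m^2\le1-\bar w_m$, and so

$$
h_m^2\le2(1+W_m^2)\mathbf 1\{\bar w_m\ge\tfrac12\}. \tag{22}
$$

By construction, $h_mw_m$ integrates to zero against $\varphi(v_m-\theta)$. Since $p^m(y|v)$ does not depend on $v_m$, (7) implies

$$
\mathbb E_\theta[h_m\omega_m|y]=0,\qquad\mathbb E_\theta[W_nh_m\omega_m|y]=0\quad(n\ne m).
$$

Let $\omega_{mn}=\prod_i\zeta_{mn,i}$. Muting both sensors shows in the same way that $\mathbb E_\theta[h_mh_n\omega_{mn}|y]=0$. Consequently,

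$$
\mathbb E_\theta[T|y]=0,\qquad\mathbb E_\theta[ST|y]=\sum_m\mathbb E_\theta[h_m^2\omega_m|y].
$$

Apply $\operatorname{Var}S\ge2\mathbb E[ST]-\mathbb ET^2$ conditionally, together with $\omega_m^2\le\omega_m$ and $2|h_mh_n|\le h_m^2+h_n^2$. This gives

$$
L-\operatorname{Var}_\theta(S|y)\le\sum_m\big(1-\mathbb E_\theta[h_m^2\omega_m|y]\big)
+\mathbb E_\theta\Big[\sum_mh_m^2\sum_{n\ne m}|\omega_m\omega_n-\omega_{mn}|\,\Big|\,y\Big]. \tag{23}
$$

*The first sum.* If $\bar w_m\ge1/2$, then

$$
\mathbb E_\theta[h_m^2\omega_m|y]=\lambda_m\Big(\int s^2w_m(\theta+s)\varphi(s)\,ds-\bar w_mc_m^2\Big)\ge\bar\omega_m(1-g_m)^+,
$$

with $g_m$ as in Section III-C. If $\bar w_m<1/2$, then $g_m>1/2$. In both cases, the $m$th term is at most $1-\bar\omega_m+2g_m$.

*The second sum.* Let $\omega_m^{<i}=\prod_{i'<i}\zeta_{m,i'}$. All factors lie in $[0,1]$, so telescoping gives

$$
|\omega_m\omega_n-\omega_{mn}|\le\sum_i\omega_m^{<i}\,|\zeta_{m,i}\zeta_{n,i}-\zeta_{mn,i}|.
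$$

For each round $l$, define

$$
\chi_l=\sum_m(1+W_m^2)\mathbf 1\{\bar w_m^{l-1}\ge\tfrac12\}
\sum_{i\text{ in round }l}\omega_m^{<i}\sum_{n\ne m}|\zeta_{m,i}\zeta_{n,i}-\zeta_{mn,i}|,
$$

and set

$$
K_k=\frac1\gamma+\sum_m(1-\bar\omega_m^k+2g_m^k)+2\,\mathbb E_\theta[\chi_1+\dots+\chi_k\,|\,Y^k].
$$

Since $\bar w_m^l$ decreases with $l$, (21)–(23) prove property 1. Property 2 is immediate. The function $K_k$ is locally bounded because $p(y|v)$ is bounded and $p_\theta(y)$ is positive and continuous.

It remains to prove property 3. Given $V$ and the outputs before dimension $i$, the mean of $\omega_m^{<i}-\omega_m^{<i+1}$ is $\omega_m^{<i}b_{m,i}$, where $b_{m,i}=1-e^{-a_{m,i}}$. Apply (6), sum over round $k$, and use (8):

$$
\mathbb E_\theta[\chi_k|Y^{k-1}]\le C\sum_m\mathbf 1\{\bar w_m^{k-1}\ge\tfrac12\}\,\lambda_m^{k-1}\tilde q_m\le2C\sum_m\tilde q_m.
$$

The conditional mean increment of $\sum_m(1-\bar\omega_m^k)$ is $\eta_k$, and the increment of $g_m^k$ is $\tilde q_m$. The earlier $\chi_l$ contribute no mean increment, by the tower property. ∎

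### D. Appendix IV – Derivations of (16) and (18)

For (16), condition on the radii and normalize $\sum_l|s_l|^2=1$. We claim that $\Pr(|\sum_ls_l|\le u)\le C\sqrt u$ for $0<u<1$. If some radius is at least $\sqrt u$, condition on the other summands. A disc of radius $u$ contains at most a fraction $\sqrt u$ of the resulting circle. If all radii are below $\sqrt u$, apply the Berry–Esseen theorem to the real part. Its variance is $1/2$, and the third absolute moments sum to at most $\sqrt u$. Integrating the tail bound proves (16).

For (18), take $S$ from (17) and write

$$
A_m=\ell^{-1}e^{tW_m-t^2/2},\qquad\Sigma=\sum_m|H_m|^2A_m.
$$

Since $e^{t^2}\le\ell$, we have $\mathbb E|S|^2=1$ and $\mathbb E|S|^4\le2\mathbb E\Sigma^2\le2(1+\mathbb E|H|^4)$. The Paley–Zygmund inequality gives $\Pr(|S|>|Z|)\ge c$.

Next let $\xi_m=|H_m|^2A_m\mathbf 1\{W_m\le t\}$. On the indicated event, $A_m\le\ell^{-1/2}$. Hence

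$$
\sum_m\mathbb E\xi_m=\tfrac12,\qquad\sum_m\mathbb E\xi_m^2\le C\ell^{-1/2}.
$$

The Chernoff bound, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives $\Pr(\Sigma\le1/4)\le e^{-c\sqrt\ell}$. Keeping one term of $\Sigma$ and using (2) gives $\mathbb E\Sigma^{-1/4}\le C\ell$. By Cauchy–Schwarz,

$$
\mathbb E\Sigma^{-1/8}\le4^{1/8}+\big(C\ell e^{-c\sqrt\ell}\big)^{1/2}\le C.
$$

Apply (16) with the noise as one of the summands:

$$
\mathbb Ee^{-G(x)/8}\le C\,\mathbb E(e^x\Sigma+|Z|^2)^{-1/8}\le Ce^{-x^+/8}.
$$

Together with $\mathbb Ee^{G(x)}=e^x+1\le2e^{x^+}$, this proves (18). ∎

## References

[1] A. Ünsal and R. Knopp, "Distortion bounds and two-way protocols for one-shot transmission of correlated random variables," arXiv:1307.6459, 2013.

[2] A. Ünsal and R. Knopp, "Distributed sensing and transmission of sporadic random samples over a multiple-access channel," *IEEE Trans. Commun.*, vol. 63, no. 10, 2015.

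[3] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inf. Theory*, 1965.

[4] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk-Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, 1979.

[5] V. Kostina, Y. Polyanskiy and S. Verdú, "Joint source-channel coding with feedback," arXiv:1501.07640.

[6] H. Viswanathan and T. Berger, "The quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, 1997.

[7] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, 1998.

[8] A. Vempaty and L. R. Varshney, "The non-regular CEO problem," *IEEE Trans. Inf. Theory*, 2015.

[9] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, 2008.

[10] C.-Z. Lee, L. P. Barnes and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014.

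[11] G. Mergen and L. Tong, "Type based estimation over multiaccess channels," *IEEE Trans. Signal Process.*, 2006.

[12] A. Anandkumar, L. Tong and A. Swami, "Distributed estimation via random access," *IEEE Trans. Inf. Theory*, 2008.

[13] M. Goldenbaum and S. Stańczak, "Robust analog function computation via wireless multiple-access channels," *IEEE Trans. Commun.*, 2013.

[14] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[15] P. Elias, "Channel capacity without coding," MIT Research Laboratory of Electronics, Quarterly Progress Report, 1956.

[16] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, 1966.

[17] C. Rago, P. Willett and Y. Bar-Shalom, "Censoring sensors: A low-communication-rate scheme for distributed detection," *IEEE Trans. Aerosp. Electron. Syst.*, 1996.

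[18] P. Braca, S. Marano and V. Matta, "Single-transmission distributed detection via order statistics," *IEEE Trans. Signal Process.*, 2012.

[19] I. Nourdin, G. Peccati and Y. Swan, "Entropy and the fourth moment phenomenon," *J. Funct. Anal.*, 2014.
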